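# What loopy message passing computes as the loop length grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KCN-method and its refinement, the NIB-method, solve percolation and matrix spectra exactly on networks without loops longer than $r+2$. We ask whether the KCN-method approaches the right answer as $r\to\infty$ on networks with loops of every length. For the spectra of bounded symmetric matrices on networks of bounded degree, it does. For percolation, it need not. We construct networks of maximum degree 8 that have a giant cluster for every $p>1/2$, while the predicted giant fraction tends to zero as $r\to\infty$, uniformly in the network size and for every $p<1$. The method is nevertheless consistent on lattices: on every vertex-transitive graph of superlinear polynomial growth, the predicted threshold converges to $p_c$, and the predicted percolation probability converges to the true one for $p\ne p_c$. Lastly, changing one rule gives a method whose percolation probability lies between the true value and that of belief propagation, and converges to the true value on every locally finite graph.

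## I. Introduction

**Belief propagation** (BP) solves percolation on trees and overestimates connectivity on other graphs [1, 2]. Cantwell and Newman [3] introduced a hierarchy of corrections in which level $r$ treats loops of length up to $r+2$ explicitly. Following Hack, we call it the **KCN-method** (see also [4]). Hack's **NIB-method** [5] reduces its cost, and was applied to percolation and matrix spectra in [6].

Both methods are exact when the loop bound is fulfilled. Lattices and most large networks fulfill no fixed loop bound. There, the use of the hierarchy rests on the expectation, supported by numerical examples [3], that increasing $r$ removes the error. To our knowledge, this has not been proved for the percolation threshold even on the square lattice.

The expectation turns out to be false in general. To avoid double counting, a KCN message discards every edge of the previous neighborhood, including edges that the cluster never reached. These edges can form a barrier that encloses the cluster.

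### A. Contribution

- We construct bounded-degree networks on which the KCN prediction for the giant cluster converges to the wrong value (Theorem 1).
- We prove that the KCN-method is consistent on all vertex-transitive graphs of superlinear polynomial growth, for $p\neq p_c$ (Theorem 2).
- We give a modified method that provides a rigorous bound at every level and is consistent on every locally finite graph (Theorem 3).
- We prove that the KCN spectral density converges for bounded symmetric matrices on all bounded-degree graphs (Theorem 4).

## II. Target problems

Graphs are simple, connected and locally finite. We write $d$ for the graph distance, $B(x,s)$ for the subgraph induced by the ball of radius $s$ around $x$, and $E_k$ for the set of edges at node $k$.

### A. Percolation

Each edge of $\mathcal G$ is **occupied** independently with probability $p$. Let $\pi_i(s)$ be the probability that the cluster of $i$ has $s<\infty$ nodes, and put
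$$H_i(z)=\sum_s\pi_i(s)z^s,\qquad \theta_i=1-H_i(1).$$
On an infinite graph, $\theta_i$ is the **percolation probability** and $p_c=\inf\{p:\theta_i>0\}$ is the **threshold**. On a network with $n$ nodes, the **giant fraction** $S$ is the expected size of the largest cluster divided by $n$.

We often use Harris' inequality: increasing functions of the configuration are positively correlated, and so are decreasing ones [7].

### B. Matrix spectra

Let $\mathbf A$ be a real symmetric matrix whose off-diagonal entries are supported on the edges of $\mathcal G$, with $\sum_j|A_{ij}|\le\Lambda$ for all $i$. The **spectral measure** $\nu_i$ is the probability measure on $[-\Lambda,\Lambda]$ with moments $[\mathbf A^s]_{ii}$. On a finite network, the spectral density is $\rho=n^{-1}\sum_i\nu_i$.

## III. The message passing methods

Put $R=(r+2)/2$. The **neighborhood** $N_k$ consists of $E_k$ and the edges of all simple cycles through $k$ of length at most $2R$. It has two properties that we use throughout.

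- **(N1)** Every node of $N_k$ is joined to $k$ by a simple path in $N_k$ of length at most $R$.
- **(N2)** Every 2-connected subgraph that contains $k$ and has at most $2R$ nodes lies in $N_k$.

The second holds because any two edges of a 2-connected graph lie on a common cycle. To apply it, recall that two 2-connected graphs have a 2-connected union if they share two nodes, or if we add two disjoint paths between them.

For an edge set $F$, let $\Gamma(k,F)$ be the set of nodes reached from $k$ through occupied edges of $N_k\setminus F$. The percolation equations are
$$H_{k,F}(z)=z\Big\langle\prod_{u\in\Gamma(k,F)\setminus\{k\}}H_{u,F(k,u)}(z)\Big\rangle ,\tag{1}$$
where the brackets average over the occupied edges. The estimate of $H_i$ is $H_{i,\emptyset}$. We consider two **deletion rules**.

- The KCN-method [3] takes $F(k,u)=N_k$. We mark its estimates with a superscript $(r)$.
- The **one-sided method**, introduced here, takes $F(k,u)=N_k\cap E_u$. Its estimates also carry a tilde.

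Both reduce to BP when $r=0$. For $z\in[0,1]$ we use the least solution of (1) in $[0,1]$, obtained by iterating from zero. No other solution in $[0,1]$ predicts more percolation. On a finite network, the predicted giant fraction is
$$S^{(r)}(z)=1-\frac1n\sum_iH_i^{(r)}(z),$$
evaluated at or near $z=1$.

### A. The unfolded graph

We use the analogue of the computation tree of BP [8]. The **piece** $P(k,F)$ is the connected component of its **center** $k$ in $N_k\setminus F$. Start with a copy of $P(i,\emptyset)$. To each non-central node $u$ of each copy of a piece $P(k,F)$, attach a fresh copy of $P(u,F(k,u))$ by its center, and continue recursively. The result is the **unfolded graph** $U_i$, rooted at $i$.

The projection $U_i\to\mathcal G$ is injective on the edges at each node. Indeed, the edges at $u$ from the parent piece lie in $N_k$, and those from its own piece do not.

The $t$-th iterate of (1) is the generating function of the clusters that contain no node of generation $t$. Hence each method solves independent percolation on its own $U_i$ exactly.

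### B. $r$-bounded loops

If the loop bound is fulfilled, $N_k$ is the union of the blocks containing $k$, where a **block** is a bridge or a maximal 2-connected subgraph. Blocks are glued in a tree pattern. Under either rule, the piece at $u$ therefore consists of the blocks at $u$ other than the one it was reached through. Thus $U_i\cong\mathcal G$, and both methods are exact. The blocks are the intersection neighborhoods of the NIB-method.

### C. $r$-unbounded loops

Call $r$ **$(i,s)$-regular** if $B(i,s)$ has at most $2R$ nodes, and any two of its edges that lie on a common cycle of $\mathcal G$ of length at most $4R$ also lie on one of length at most $2R$.

For fixed $i$ and $s$, every large $r$ is regular. Moreover, each pair of edges violates the second condition for at most one of the **dyadic levels** $r=2^m-2$. If degrees are at most $\Delta$, the number of irregular dyadic levels is therefore at most some $J(\Delta,s)$.

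**Lemma 1.** *If $r$ is $(i,s)$-regular, then under either rule the ball of radius $s$ around the root of $U_i$ projects isomorphically onto $B=B(i,s)$.*

*Proof.* For edges of $B$, write $e\sim f$ if they are equal or lie on a common cycle of length at most $2R$. By regularity, $e\sim f$ whenever both lie in a 2-connected subgraph with at most $4R$ nodes. Applying this to two cycles with a common edge shows that $\sim$ is an equivalence relation.

Let $Z$ be a cycle of length at most $2R$ through $e\in B$. Adding to $Z$ a simple path of $B$ with both ends on $Z$ gives a 2-connected graph with at most $4R$ nodes. So all edges of that path are equivalent to $e$. It follows that the classes are connected, and that for each $u\in B$ the set $N_u\cap B$ is the union of the classes containing $u$.

Every cycle of $B$ has length at most $2R$ and lies in one class. Thus the classes are connected unions of blocks of $B$, and are glued in a tree pattern. As in Section III B, the component of the root in the preimage of $B$ is a copy of $B$. This component contains the ball of radius $s$. ∎

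Consequently, both methods give $\pi_i(s)$ exactly once $r$ is large. Fatou's lemma then yields, on every graph,
$$\liminf_{r\to\infty}H_i^{(r)}(z)\ge H_i(z),\qquad \limsup_{r\to\infty}\theta_i^{(r)}\le\theta_i,\tag{2}$$
and likewise for the one-sided method. The remaining question is whether infinite clusters survive the unfolding.

**Remark on the NIB-method.** In the unbounded case, the NIB-method distributes the edges outside $N_i\cap N_j$ among pairs $(k,q)$, with $k$ in the intersection and $q$ in $N_k$, in an arbitrary order. Each pair receives the unassigned edges of $N_k\cap N_q$. Its message describes paths from $k$ along those edges, as in the spectral equations of [6].

The order matters. On $\mathbb Z^2$, (N1) and (N2) place $N_i$ between $\ell^1$-balls of radii $R-O(1)$ and $R$. For large $r$, every node of $N_i\cap N_j$ is thus within bounded distance of a node $k$ whose four edges lie in the intersection. List the pairs with such $k$ first. They receive every edge leaving the intersection, and can reach none of them. The prediction is then $\theta=0$ for all $p$. We therefore study the KCN-method, which involves no choice of order.

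## IV. Percolation via the KCN-method

### A. Convergence to the wrong answer

**Theorem 1.** *There are networks $\mathcal G_K$, $K\ge1$, of maximum degree at most 8 and with at least $2^K$ nodes, such that:*

*(a) For every $p>1/2$ and every $K$, the giant fraction satisfies $S\ge c(p)>0$, where $c(p)\to1$ as $p\to1$.*

*(b) There is $c>0$ such that, for every $p<1$, every $r\ge r_0(p)$ and every $K$,*
$$S^{(r)}(1)\le \exp(-c\,r^{1/3}).$$
*The same bound holds for $\limsup_{K}S^{(r)}(z_K)$ whenever $z_K\to1$ in $[0,1]$.*

*There is also an infinite graph $\mathcal G_\infty$ of maximum degree 8 on which $\theta_i>0$ and $\lim_r\theta_i^{(r)}=0$, for all $i$ and all $p\in(1/2,1)$.*

**Construction.** Take the complete binary tree of height $K$, with its leaves at level $0$. For $K=\infty$, take the one-ended limit seen from a leaf. Modifications of this tree are a known source of percolation counterexamples [9, 10].

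Call the tree vertices **hubs**. Replace each tree edge between levels $\ell-1$ and $\ell$ by a **gadget** of level $\ell$. It consists of two parallel paths, a **short** one of length $\ell^2$ and a **long** one of length $9\ell^2$. The resulting graph is the **skeleton**.

Give width $w=\ell+2$ to the hubs of level $\ell$ and to the interior vertices of long paths of level $\ell$. Give width $2$ to the interior vertices of short paths.

The nodes of $\mathcal G_K$ are the pairs $(x,a)$, where $x$ is a skeleton vertex and $1\le a\le w(x)$. Join $(x,a)$ to $(x,a\pm1)$, and to $(y,a)$ for each skeleton neighbor $y$, whenever these nodes exist.

Each skeleton path thus becomes a strip of the square lattice. The short, thin strips determine the neighborhoods, while the long, wide strips carry the giant cluster. A gadget of level $\ell$ has $O(\ell^3)$ nodes, so the fraction of nodes above level $\ell$ is $O(\ell^32^{-\ell})$, uniformly in $K$.

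*Proof of (a).* Join two leaves by a skeleton path $x_0,\dots,x_T$ that uses only long paths. Above it lies the planar region $\{(t,a):1\le a\le w(x_t)\}$. Here $w(x_t)\ge(m_t/9)^{1/3}$, where $m_t=\min(t,T-t)$.

Suppose that $(0,1)$ and $(T,1)$ are not connected in this region. Then, for some $t$, a dual path crossing only unoccupied edges starts at the $t$-th bottom edge and leaves through the top or a side. It travels a distance of order at least $m_t^{1/3}$.

For $p>1/2$, dual connection probabilities decay exponentially [7]. So this event has probability at most $\min\{1-p,\;Ce^{-c_pm_t^{1/3}}\}$. By Harris' inequality, the two leaves are connected with probability at least
$$c_0(p)=\prod_{m\ge0}\Big(1-\min\{1-p,\;Ce^{-c_pm^{1/3}}\}\Big)^2>0 .$$
We may take $c_p$ increasing in $p$, so $c_0(p)\to1$ as $p\to1$.

A node of level $\ell$ is within distance $C(\ell+1)^3$ of a node $(x,1)$ with $x$ a leaf. Harris' inequality now gives
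$$S\ge \frac1{n^2}\sum_{u,v}\mathbb P(u\leftrightarrow v)\ge c_0(p)\Big(\frac1n\sum_up^{C(\ell(u)+1)^3}\Big)^2 .$$
Together with the bound on the fraction of high nodes, this proves (a). The same planar argument along an infinite ray gives $\theta_i>0$ on $\mathcal G_\infty$. ∎

*Proof of (b).* Let $R$ be large, and put $\ell_1=\lfloor R^{1/3}\rfloor$ and $\ell_2=\lceil3R^{1/3}\rceil$. Call the hubs of level at least $\ell_1$ **junctions**. They cut the skeleton into **cells** of two kinds:

- a **high** cell is one gadget of level greater than $\ell_1$;
- a **low** cell is a maximal connected union of the other gadgets.

Fix a node $i$ above a low cell, and let $\delta$ denote skeleton distance from its position. Since $\sum_{t\le\ell}t^2\sim\ell^3/3$, every cell within distance $2R$ has level at most $\ell_2$ and skeleton diameter at most $3R/4$.

*Step 1: neighborhoods are nearly balls.* Every edge lies in a rectangle $\{x,x'\}\times\{1,\dots,w\}$, with $x,x'$ adjacent and $w\ge2$. Two such rectangles at skeleton distance $t$ can be joined by the ladder $a\in\{1,2\}$ above a geodesic. The union is 2-connected and has at most $2(t+1)+4(\ell_2+2)$ nodes. By (N2), for every node $j$ with $\delta(j)\le R$,
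$$N_j\text{ contains all edges at nodes within skeleton distance }R-2\ell_2-5\text{ of }j.\tag{3}$$
Call a junction $b$ **sealed** if $\delta(b)\le R-2\ell_2-5$. The nodes above a sealed junction are isolated in $\mathcal G\setminus N_i$.

*Step 2: thin strips are not crossed.* Let $\mathcal A$ be the event that no short strip of a high cell within distance $R$ has an occupied crossing from end to end. There are at most $2^{\ell_2+1}$ such strips. Each has at least $\ell_1^2$ disjoint cuts of two edges. Hence
$$\mathbb P(\mathcal A^c)\le2^{\ell_2+1}\big(1-(1-p)^2\big)^{\ell_1^2}\le e^{-c_p'R^{2/3}}.\tag{4}$$

*Step 3: on $\mathcal A$, every cell met by $\Gamma(i,\emptyset)$ has only sealed junctions.* We first show that a junction $b$ of level $\ell$ reached by $\Gamma(i,\emptyset)$ satisfies
$$\delta(b)\le R-4\ell^2 .\tag{5}$$
For the junction of the cell of $i$, this follows from $\delta(b)\le3R/4$.

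Any other junction is reached by crossing a high gadget of level $\ell'\in\{\ell,\ell+1\}$ from its nearer hub $a$, and $\delta(b)=\delta(a)+\ell'^2$. On $\mathcal A$ the crossing uses the long strip. It therefore passes above a vertex with
$$\delta=\delta(a)+5\ell'^2=\delta(b)+4\ell'^2.$$
The crossing lies in $N_i$, so (N1) gives (5).

By (5), both $b$ and the junctions one gadget away from it satisfy
$$\delta\le R-4\ell^2+(\ell+1)^2\le R-2\ell_1^2 .$$
They are therefore sealed. The junction of the cell of $i$ is sealed whether or not it is reached. This proves the claim.

*Step 4: the cluster stops.* Assume $\mathcal A$, and let $j\in\Gamma(i,\emptyset)\setminus\{i\}$. By Step 3, the piece $P(j,N_i)$ stays above one cell. That cell has diameter at most $3R/4$. By (3), every node $u$ of this piece has $E_u\subseteq N_j$, so $P(u,N_j)$ is a single node.

The cluster of the root in $U_i$ thus ends after two generations, and its size is bounded in terms of $r$ alone. In particular, $\theta_i^{(r)}$ is bounded by (4).

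The nodes that are not above low cells make up a fraction $O(\ell_1^32^{-\ell_1})$ of the network. This proves both statements in (b). In $\mathcal G_\infty$, any fixed node is above a low cell once $r$ is large, so $\theta_i^{(r)}\to0$. ∎

### B. Convergence on lattices

**Theorem 2.** *Let $\mathcal G$ be an infinite vertex-transitive graph of superlinear polynomial growth. Then $\theta_i^{(r)}\to\theta_i$ for every $p\ne p_c$. If $p<p_c$, then $\theta_i^{(r)}=0$ for all large $r$. In particular, the KCN threshold converges to $p_c$.*

The theorem covers $\mathbb Z^d$ for all $d\ge2$, and the triangular, honeycomb, kagome and diamond lattices. By (2), convergence also holds at $p_c$ whenever $\theta_i(p_c)=0$.

We use three published results about such graphs.

- **Sharpness** (see [11]). If $p<p_c$, then $\sum_u\mathbb P(k\leftrightarrow u)<\infty$. This holds on every transitive graph.
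- **Local uniqueness** [12, Proposition 1.3]. Let $\mathcal E(x,n)$ be the event that $B(x,n/10)$ is connected to the boundary of $B(x,n)$, and that at most one cluster of $B(x,n/2)$ joins $B(x,n/5)$ to the boundary of $B(x,n/2)$. If $p>p_c$, then $\mathbb P(\mathcal E(x,n))\ge1-e^{-\sqrt n}$ for all large $n$.
- **Structure** [13]. There is an $\mathrm{Aut}(\mathcal G)$-invariant partition of the nodes into finite sets, on which the induced group is finitely generated, virtually nilpotent, and has finite stabilizers.

We first construct a height function. We then show that every neighborhood has many exits near its top, and that each is reached with probability bounded away from zero. Constants may depend on $\mathcal G$ and $p$, but not on $r$.

**Lemma 2.** *There are a 1-Lipschitz function $h$ on the nodes and a constant $c_0$ with the following properties.*

*(H1) For every $b$, some automorphism $g$ satisfies $h\circ g=h$ and $b<\inf_xd(x,gx)\le\sup_xd(x,gx)<\infty$.*

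*(H2) Given $M$ and $D$, for all large $R$ and every node $j$ there are $M$ nodes $y$, at mutual distance at least $D$, with $d(j,y)\le R$ and $h(y)\ge h(j)+R-c_0$.*

*(H3) Any two nodes $x,y$ are joined by a path on which $h\ge\min\{h(x),h(y)\}-c_0$, of length bounded in terms of $d(x,y)$.*

*Proof.* Choose a torsion-free nilpotent subgroup $\bar\Omega$ of finite index in the induced group. It acts freely on the parts of the partition. Its preimage $\Omega\le\mathrm{Aut}(\mathcal G)$ has finitely many orbits on nodes, say $m$.

Since growth is superlinear, $\bar\Omega$ is not cyclic, and so it maps onto $\mathbb Z^2$. We obtain a surjection $\psi:\Omega\to\mathbb Z^2$ that vanishes on stabilizers. Hence there is a map $\Psi$ from the nodes to $\mathbb Z^2$ with $\Psi(\omega x)=\Psi(x)+\psi(\omega)$.

A **period** is a walk of length between $1$ and $m$ whose ends lie in the same orbit. Its **velocity** is its $\Psi$-displacement divided by its length (compare [14]). Any walk can be reduced to length less than $m$ by repeatedly cutting out a period and translating the remainder back. It follows that the finitely many velocities span $\mathbb R^2$. Their convex hull is a centrally symmetric rational polygon.

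Choose a side with endpoints $v_1\ne v_2$. Let $\chi$ be the rational linear form that equals $1$ on this side, and put $h_0=\chi\circ\Psi$. The same reduction gives $|h_0(x)-h_0(y)|\le d(x,y)+O(1)$. Therefore
$$h(x)=\inf_y\{h_0(y)+d(x,y)\}$$
is 1-Lipschitz, differs from $h_0$ by $O(1)$, and satisfies $h(\omega x)=h(x)+\chi\psi(\omega)$.

For (H1), note that the kernel of $\chi\psi$ in $\bar\Omega$ contains a nontrivial central element. In the abelian case this follows from the rationality of $\chi$. Otherwise, take it from the last nontrivial term of the lower central series. Let $g$ be a lift of this element. By centrality, $d(x,g^tx)$ is within $O(1)$ of its value at an orbit representative of $x$. It is thus bounded in $x$ and tends to infinity uniformly as $t\to\infty$. A large power of $g$ proves (H1).

For (H2), start from $j$, repeat a period of velocity $v_1$ for about $t$ steps, and then repeat one of velocity $v_2$. Reaching the required orbits takes at most $2m$ steps in total. For $0\le t\le R/2$, this gives a node $y_t$ with $d(j,y_t)\le R$ and
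$$\Psi(y_t)-\Psi(j)=tv_1+(R-t)v_2+O(1).$$
Since $\Psi$ is Lipschitz, $M$ equally spaced values of $t$ prove (H2).

For (H3), fix a node $o$ and move $x$ and $y$ into $\Omega o$ in at most $m$ steps each. The group $\chi\psi(\Omega)$ is cyclic. Repeating a fixed walk that raises $h$ by its positive generator brings the lower node to the height of the other.

The two nodes are now $\omega o$ and $\omega\omega_0o$, with $\chi\psi(\omega_0)=0$. The kernel of $\chi\psi$ in $\bar\Omega$ is finitely generated, because $\bar\Omega$ is finitely generated and nilpotent. So the nodes are joined by a concatenation of walks of bounded length, each starting at that same height. This gives a path with a uniform $c_0$. Its length can be bounded because pairs at a given distance form finitely many $\Omega$-orbits. ∎

Call a simple path **$b$-steep** if its gain in height is at least its length minus $b$. Since $h$ is 1-Lipschitz, its subpaths are $b$-steep too.

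**Lemma 3.** *There are $\beta\in(0,1)$ and constants $C_b$ with the following property. If $j=x_0,\dots,x_t$ is $b$-steep, then $N_j$ contains all edges at nodes within distance $\beta(R-t)-C_b$ of $x_t$.*

*Proof.* The graph is transitive and one-ended, so it has no cut vertex. Each ball $B(x,s)$ therefore lies in a finite 2-connected subgraph $Q(x,s)$. By transitivity, we may take its number of nodes $q(s)$ to be independent of $x$.

Take $g$ from (H1), and let $D$ bound its displacement. Nodes of equal height on the path are within distance $b$, so the path is disjoint from its image under $g$.

Consider an edge at a node $y$ with $d(x_t,y)=s$. Take the two paths, the graphs $Q(j,D)$ and $Q(x_t,D)$, and the graphs $Q(v,1)$ for $v$ on a geodesic from $x_t$ to $y$. Their union is 2-connected, contains $j$ and the edge, and has at most $2(t+1)+2q(D)+(s+1)q(1)$ nodes. The claim follows from (N2) with $\beta=2/q(1)$. ∎

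*Proof of Theorem 2.* Suppose first that $p<p_c$. A node $u$ in a piece centered at $k$ carries a nontrivial piece only if $E_u\not\subseteq N_k$. By Lemma 3 with $t=0$, this forces $d(k,u)>\beta R-C_0$. By sharpness, the expected number of such nodes in $\Gamma(k,F)$ is at most $1/2$ for large $r$, uniformly in $k$ and $F$. Pieces are finite, so $\theta_i^{(r)}=0$.

Now let $p>p_c$. By (2), it suffices to prove that $\liminf_r\theta_i^{(r)}\ge\theta_i$.

*Step 1: gates.* By (N1), the nodes of $N_j$ have height at most $h(j)+R$. Call a node $k$ of $N_j$ a **gate** of $j$ if:

- $h(k)\ge h(j)+R-b$, and
- a path of length at most $b$, with no edge in $N_j$, joins $k$ to a node $k^+$ with $h(k^+)>h(j)+R+c_0$.

We claim that $b$ can be fixed so that, for any $M$ and $D$ and all large $r$, every node has $M$ gates at mutual distance at least $D$.

Apply (H2) with $R-C_{c_0}/\beta$ in place of $R$. The geodesics from $j$ to the resulting nodes $y$ are $c_0$-steep, so these nodes belong to $N_j$ by Lemma 3. By (H2) with $M=1$, a path of bounded length leads from each $y$ to a height above $h(j)+R+c_0$. Its last node in $N_j$ is a gate, for a value of $b$ independent of $M$ and $D$. This proves the claim.

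*Step 2: tubes.* Let $k$ be a gate of $j$. By (N1), there is a path $j=x_0,\dots,x_T=k$ in $N_j$ with $T\le R$. It is $b$-steep, and $T\ge R-b$. For a large constant $t_0$, put
$$n_t=\big\lfloor\tfrac\beta2\min(t,T-t)\big\rfloor,\qquad t_0\le t\le T-t_0 .$$
The **tube** is the union of the balls $B(x_t,n_t)$. It lies in $N_j$ by Lemma 3.

All the events $\mathcal E(x_t,n_t)$ hold with probability at least $1-\varepsilon$, where $\varepsilon\to0$ as $t_0\to\infty$, uniformly in $r$. Indeed, each radius occurs a bounded number of times, and $e^{-\sqrt n}$ is summable.

When these events hold, the crossings they provide at $t$ and $t+1$ both join $B(x_t,n_t/5)$ to the boundary of $B(x_t,n_t/2)$. These crossings are therefore connected. Hence the first and last balls are connected within the tube.

The **tail** consists of the last ball and the path $x_{T-t_0},\dots,x_T$. It lies in $N_j$ and has boundedly many edges.

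*Step 3: gates survive.* Suppose in addition that $j$ is a gate of $i$, and take $t_0>4b+c_0$. On $B(x_t,n_t)$ we have
$$h\ge h(i)+R+t/2-2b>h(i)+R .$$
So the tube and the tail avoid $N_i$.

Both $j^+$ and $x_{t_0}$ have height greater than $h(i)+R+c_0$. By (H3), a path of bounded length joins them and avoids $N_i$. The **head** consists of this path, the path from $j$ to $j^+$, and the first ball. It has boundedly many edges and lies in $N_j\setminus N_i$ for large $r$.

Require the tube to be crossed, and all edges of the head and tail to be occupied. Harris' inequality gives
$$\mathbb P\big(k\in\Gamma(j,N_i)\big)\ge c_1>0,$$
with $c_1$ independent of $r$ and $M$. Among $M$ gates of $j$, at least $c_1M/2$ are therefore reached with probability at least $c_1/2$.

Let $\sigma_t$ be the infimum, over all $i$ and all gates $j$ of $i$, of the probability that the cluster started in $P(j,N_i)$ lasts $t$ generations. Then $\sigma_0=1$, and independence of the pieces gives
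$$\sigma_{t+1}\ge\tfrac{c_1}2\big(1-(1-\sigma_t)^{c_1M/2}\big).$$
For large $M$, induction yields $\sigma_t\ge c_1/4$ for all $t$. Thus, for large $r$, each gate starts an infinite cluster with probability at least $c_1/4$.

*Step 4: the root.* Keep $c_1$, and choose a new $t_0$ so that $\varepsilon$ is as small as desired. Take $M$ widely separated gates $k_1,\dots,k_M$ of $i$. Extend their tubes back to $t=0$ with constant radius $n_{t_0}$. They remain in $N_i$ for large $r$, and the added failure probability $t_0e^{-\sqrt{n_{t_0}}}$ can be absorbed into $\varepsilon$.

Let $\mathcal A_a$ be the event that $i$ is connected, within the $a$-th tube, to a node of the $a$-th tail. An infinite occupied path from $i$ joins the chain of crossings from Step 2 whenever all its events hold. Therefore $\mathbb P(i\leftrightarrow\infty,\ \mathcal A_a^c)\le\varepsilon$. By Markov's inequality, at least $M/2$ of the $\mathcal A_a$ occur with probability at least $\theta_i-2\varepsilon$.

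These events do not depend on the tail edges. For the $a$-th tail, stop the path when it first arrives. For the other tails, note that their nodes have height at least $h(i)+R-b-2t_0$, whereas the ball at $x_t$ has height at most $h(i)+R-(T-t)/2$. The $a$-th tube can thus meet a tail only within bounded distance of $k_a$. For large $D$, it meets no other tail, and the tails are disjoint.

Each tail is fully occupied with probability at least some $c_2>0$ that depends on $t_0$ but not on $M$. Hence
$$\liminf_r\theta_i^{(r)}\ge(\theta_i-2\varepsilon)\big(1-(1-c_1c_2/4)^{M/2}\big).$$
Let $M\to\infty$ and then $\varepsilon\to0$. ∎

## V. Percolation via the one-sided method

The one-sided rule deletes only edges at the node where a message starts, so a cluster may re-enter the previous neighborhood. A node of degree $\Delta$ carries at most $2^\Delta$ distinct messages, however large $r$ is. In exchange, each update averages over almost all of $N_k$.

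**Theorem 3.** *Let $p\in[0,1]$.*

*(a) On every locally finite graph, for all $r$ and all $z\in[0,1]$,*
$$H_i^{(0)}(z)\le\tilde H_i^{(r)}(z)\le H_i(z),\qquad\lim_{r\to\infty}\tilde H_i^{(r)}(z)=H_i(z).$$
*In particular, $\tilde\theta_i^{(r)}$ lies between $\theta_i$ and the BP value, and converges to $\theta_i$.*

*(b) On every infinite transitive graph without cut vertices, the predicted threshold is at most $p_c$ and converges to $p_c$.*

*(c) Consider networks with $n\to\infty$ nodes, and let $z_n\to1$ with $n(1-z_n)\to\infty$. Then $\tilde S^{(r)}(z_n)\ge S-o(1)$, uniformly in $r$. Suppose further that the networks, seen from a uniformly random node, converge locally in law to a rooted graph $(\mathcal G,o)$, and that $S\to\mathbb E\,\theta_o$. Then*
$$\lim_{r\to\infty}\limsup_{n\to\infty}\big|\tilde S^{(r)}(z_n)-S\big|=0 .$$

The last hypothesis says that the giant fraction is determined locally. See [15] for expansion conditions that imply it.

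*Proof.* (a) Set $z^\infty=0$, including for $z=1$. For $F\subseteq E_k$, let $C$ be the true cluster of $k$ in $\mathcal G\setminus F$, and put $X_{k,F}=\langle z^{|C|}\rangle$.

Reveal $\Gamma=\Gamma(k,F)$. This examines only edges of $N_k$ that touch $\Gamma$. Let $Y$ be the set of all edges of $\mathcal G$ that are not edges of $N_k$ touching $\Gamma$. For $u\in\Gamma\setminus\{k\}$, let $C_u$ be the cluster of $u$ in $Y$.

Consider an occupied path in $\mathcal G\setminus F$ from $k$ to a node outside $\Gamma$, and let $u$ be its last node in $\Gamma$. The next edge is not in $N_k$, so $u\ne k$ and the rest of the path lies in $Y$. Thus $|C|\le1+\sum_u|C_u|$.

Given $\Gamma$, the edges of $Y$ are independent, and each $z^{|C_u|}$ is a decreasing function of them. Moreover, $Y$ avoids $N_k\cap E_u$. Harris' inequality gives
$$X_{k,F}\ge z\Big\langle\prod_{u\in\Gamma\setminus\{k\}}X_{u,N_k\cap E_u}\Big\rangle .$$
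Since (1) is monotone, its iterates from zero stay below $X$. This proves $\tilde H_i^{(r)}\le H_i$, and convergence follows from (2).

Now apply this inequality with $r=0$ to the graph $U_i$. It shows that $\tilde H_i^{(r)}$ is at least the generating function on the tree of non-backtracking walks of $U_i$. The projection to $\mathcal G$ is locally injective, so that tree embeds in the corresponding tree of $\mathcal G$. Hence $\tilde H_i^{(r)}\ge H_i^{(0)}$.

(b) The bound follows from (a). Without cut vertices, $N_k$ contains any fixed ball around $k$ once $r$ is large. The subcritical argument of Theorem 2 then applies.

(c) By (a), for every $\varepsilon>0$,
$$\tilde S^{(r)}(z_n)\ge(1-z_n^{\varepsilon n})(S-\varepsilon),$$
and $z_n^{\varepsilon n}\to0$. In the other direction,
$$1-\tilde H_i^{(r)}(z_n)\le1-z_n^s\sum_{t\le s}\tilde\pi_i^{(r)}(t).$$
For fixed $r$ and $s$, the sum depends only on a ball of bounded radius around $i$. Average over $i$ and let $n\to\infty$. Then let $r\to\infty$ using Lemma 1, and finally let $s\to\infty$. The resulting upper bound is $\mathbb E\,\theta_o$. ∎

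## VI. Matrix spectrum via the KCN-method

For $\operatorname{Im}\zeta>0$, the spectral KCN equations [3] read
$$H_{k,F}(\zeta)=A_{kk}+\mathbf v^T(\mathbf D-\mathbf A')^{-1}\mathbf v .\tag{6}$$
Here $\mathbf v$ lists the weights of the edges at $k$ in $P(k,F)$, and $\mathbf A'$ is the weighted adjacency matrix of the rest of the piece. The matrix $\mathbf D$ is diagonal, with entries $\zeta-H_{u,N_k}(\zeta)$.

Copy the entries of $\mathbf A$ onto $U_i$. By local injectivity, the absolute row sums remain at most $\Lambda$. Let $\nu_i^{(r)}$ be the spectral measure of the resulting matrix at the root.

Equation (6) is the Schur complement recursion for this matrix. Iterating from $H_{k,F}=A_{kk}$ gives the resolvents of finite truncations of $U_i$, whose moments converge to those of $\nu_i^{(r)}$. The iteration therefore converges, and $1/(\zeta-H_{i,\emptyset})=\int(\zeta-x)^{-1}d\nu_i^{(r)}(x)$. On a finite network, the KCN spectral density is $\rho^{(r)}=n^{-1}\sum_i\nu_i^{(r)}$.

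**Theorem 4.** *Suppose that degrees are at most $\Delta$ and absolute row sums are at most $\Lambda$. Let $W_1$ be the Wasserstein distance.*

*(a) On every such graph, finite or infinite, $W_1(\nu_i^{(r)},\nu_i)\to0$ for every node $i$.*

*(b) For every $\varepsilon>0$ and every such finite network, the number of dyadic levels with $W_1(\rho^{(r)},\rho)>\varepsilon\Lambda$ is bounded in terms of $\Delta$ and $\varepsilon$ alone.*

*Proof.* If $r$ is $(i,s)$-regular, Lemma 1 shows that $\nu_i^{(r)}$ and $\nu_i$ share their first $2s$ moments. By Jackson's theorem, every 1-Lipschitz function on $[-\Lambda,\Lambda]$ is within $O(\Lambda/s)$ of a polynomial of degree $2s$. Thus $W_1(\nu_i^{(r)},\nu_i)\le C\Lambda/s$, which proves (a).

For (b), take $s=\lceil2C/\varepsilon\rceil$. Each node contributes an error of at most $2\Lambda$. So a level with error above $\varepsilon\Lambda$ is irregular for at least $\varepsilon n/4$ nodes. Each node has at most $J(\Delta,s)$ irregular dyadic levels, so there are at most $4J(\Delta,s)/\varepsilon$ such levels. ∎

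## VII. Conclusion

The KCN-method solves each target problem on an unfolded graph that converges locally to the given one. This suffices for spectra. For percolation, the clusters must also be able to leave their neighborhoods. We have shown that they can on transitive graphs of superlinear polynomial growth, that they cannot in general, and that a weaker deletion rule removes the obstruction.

These results relate to earlier work as follows.

- Earlier accounts of the failures of BP for percolation [16, 17] concern the lowest level of the hierarchy. Theorem 1 describes an error introduced by the loop corrections themselves. On $\mathcal G_\infty$, BP predicts at least the true $\theta_i>0$, while the KCN prediction tends to zero.
- Further loopy approximations for percolation are developed in [18], and rigorous loop expansions for tensor networks in [19]. They treat schemes different from (1).
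- The case $r=0$ of the bound in Theorem 3 is known [1, 2]. Its proof is a generating-function version of Hammersley's exploration argument [20], which also underlies [11]. The new point is a deletion rule that keeps this bound together with exactness under the loop bound.

We leave three questions open.

- Is the KCN-method consistent on transitive graphs of faster growth, such as hyperbolic lattices?
- At what rate does the threshold converge in Theorem 2?
- Is there an order of the intersections for which the unbounded NIB-method is consistent on $\mathbb Z^d$?
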